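# The Sharp Price of Composing Convex Safety Constraints for Double Integrators, with Extensions to Nonconvex Obstacles and Fixed-Wing UAVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much extra control authority a double integrator needs to satisfy many convex position constraints at once. Let the acceleration be bounded in any norm, and suppose that each nonnegatively weighted sum of the constraint functions can be kept nonpositive on its own. We prove that all constraints can then be satisfied together with $C^*\approx2.2024$ times the authority. An explicit open-loop evading maneuver achieves this factor, and no smaller factor works for box inputs in all dimensions. If the velocity must also stay in a convex neighborhood of the origin with aspect ratio $\kappa$, the optimal factor has order $1+\ln\kappa$.

Two further results treat nonconvex constraints. For Euclidean bounds and a workspace of reach $R$ at least the squared speed over the authority, a factor of 13 suffices if each excluded ball of radius $R$ can be avoided. For nonlinear second-order systems that can hold their velocity, disjoint obstacles whose boundaries can be followed compose at no cost. We apply the results to fixed-wing UAVs.

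## I. Introduction

Under input constraints, a state can satisfy every safety requirement and still be unable to avoid a later violation. For one position constraint, such states can be removed by simulating an evading maneuver, which yields a control barrier function (CBF) [2]. Oh, Lee and Kim [1] designed a maneuver that also respects velocity bounds. Their framework covers one constraint of relative degree two (RD2), box constraints of relative degree one (RD1), and input limits.

Several RD2 constraints are harder, because the maneuvers that protect them may conflict. Earlier work assumes that the barrier boundaries do not meet [4], or builds invariant subsets for box or polyhedral constraints [5], [6]. Breeden and Panagou [3] design each CBF with a reduced input set, such as a ball in $\mathbb R^m$ shrunk by $\sqrt m$. This gives joint feasibility when the barrier gradients do not interfere, and an iterative algorithm handles the other cases. These results do not say how far the best one-at-a-time design can be from the maximal invariant set.

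At a single instant, a family of CBF inequalities is feasible exactly when each nonnegative combination of them is [7]. We study the corresponding question for whole trajectories and obtain the following results.

1. For a double integrator with convex constraints, feasibility of every weighted constraint implies joint feasibility with $C^*<2.21$ times the authority. With a convex velocity constraint of aspect ratio $\kappa$ about the origin, $3+2\ln\kappa$ suffices (Theorem 1). Neither factor depends on the dimension, the norm, the number of constraints or the angles between them.
2. For box inputs in unrestricted dimension, the constant $C^*$ and the order $\ln\kappa$ are optimal (Theorem 2). For a triple integrator, no finite factor exists (Proposition 2).
3. For a Euclidean double integrator, overlapping nonconvex obstacles have a bounded price under a thickness condition (Theorem 3). For nonlinear systems that can hold their velocity, disjoint obstacles with followable boundaries compose exactly (Theorem 4).

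The closest mathematical result known to us is the finiteness principle for smooth selection of Fefferman, Israel and Luli [8], whose constants depend on the dimension. We borrow three classical ideas: averaging over dilations from the trace method of real interpolation [9], corner cutting from Chaikin [10], and the connectedness principle of Ważewski [11], which has been applied to differential inclusions in [12].

## II. Preliminaries

### A. Notations

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for an arbitrary norm with closed unit ball $B$. *Box inputs* means $\|\cdot\|=\|\cdot\|_\infty$. Let $[N]=\{1,\dots,N\}$ and $s_+=\max(s,0)$. The logarithmic mean is $L(s,s')=(s'-s)/\ln(s'/s)$. A $C^{1,1}$ function has a locally Lipschitz derivative.

### B. Safety and Set Invariance

**Definition 1** [13]. For a closed set $E$ of positions, the *viability kernel* $\mathcal K(E)$ consists of the states from which some admissible trajectory keeps its position in $E$ for all $t\ge0$.

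This is the largest safe controlled invariant set, so it contains every safe set that a CBF can certify.

### C. Sets of Positive Reach

A closed set $E\subset\mathbb R^n$ has *reach at least $R$* if each $y$ with $\operatorname{dist}(y,E)<R$ has a unique nearest point $c\in E$. Nonnegative multiples of $y-c$ are the *normals* at $c$. A *geodesic* is a shortest path in $E$ traversed at constant speed. We use three facts about such sets.

- **R1** [14, Thm. 4.8]. If $\nu$ is a normal at $c$, then $\langle\nu,z-c\rangle\le|\nu||z-c|^2/(2R)$ for all $z\in E$.
- **R2** [15]. Points of $E$ at distance $d<2R$ are joined by a geodesic of length at most $2R\arcsin(d/2R)$.
- **R3** [16]. A geodesic $\gamma$ is $C^{1,1}$, and $\ddot\gamma$ is a normal at $\gamma$ almost everywhere.

Applying R1 with $\nu=\ddot\gamma(t)$ and $z=\gamma(t\pm\epsilon)$, adding, and letting $\epsilon\to0$ gives $|\ddot\gamma|\le|\dot\gamma|^2/R$.

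## III. Problem Formulation

### A. Dynamical Model

Let $x=(r,v)$ obey
$$\dot r=f_r(x),\qquad \dot v=f_v(x)+g(x)u,\qquad u\in\mathcal U,\tag{1}$$
where the coefficients are locally Lipschitz and $g$ is invertible. A trajectory on $[0,\infty)$ is *admissible* if its input is measurable with values in $\mathcal U$ and it satisfies the RD1 constraint $v(t)\in\mathcal V$.

Our main model is the double integrator in $\mathbb R^n$ with *authority* $a$:
$$\dot r=v,\qquad\dot v=u,\qquad\|u\|\le a.\tag{2}$$
Its kernels are written $\mathcal K_a(E)$. We work with (2) unless (1) is named.

### B. Constraints

The RD2 constraints define the workspace $E=\{r:h_i(r)\le0,\ i\in[N]\}$. The following assumption holds in Sections IV-A to IV-D.

**Assumption 1.** Each $h_i:\mathbb R^n\to\mathbb R$ is convex. Either $\mathcal V=\mathbb R^n$, or $\mathcal V$ is closed and convex with $\rho_-B\subset\mathcal V\subset\rho_+B$ for some $0<\rho_-\le\rho_+$. In the second case, $\kappa=\rho_+/\rho_-$ is the *aspect ratio*.

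For $\lambda$ in the unit simplex, $h_\lambda=\sum_i\lambda_ih_i$ is a single RD2 constraint function. Define
$$\mathcal I_a=\bigcap_\lambda\mathcal K_a(\{h_\lambda\le0\}).$$
A different trajectory may be used for each $\lambda$, so $\mathcal K_a(E)\subset\mathcal I_a$.

**Problem 1.** Find the least factor $\Lambda$, independent of the dimension, the norm and the functions $h_i$, such that $\mathcal I_a\subset\mathcal K_{\Lambda a}(E)$. Construct an evading maneuver that achieves it.

## IV. Safety-Critical Maneuver Design

We first explain why two simpler approaches fail. We then construct the maneuver, prove its guarantee and its optimality, and turn to nonconvex constraints.

### A. Issues in Composing Constraints

**I1.** *The weighted constraints are needed.* Take box inputs, $h_\pm=\epsilon r_1\pm r_2-\epsilon$, $r=0$ and $v=(1,0)$. Authority $\epsilon/2$ suffices for either constraint alone. Together they imply $r_1\le1$, which requires authority $1/2$.

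**I2.** *The maneuver must be allowed to leave $\mathcal I_a$.* Enforcing the maximal CBFs of all weighted constraints at once would keep the state in $\mathcal I_a$. Proposition 1 shows that this can be exponentially expensive.

**Lemma 1.** *Suppose that the inputs are box inputs, $\mathcal V$ is a box or $\mathbb R^n$, and the $h_i$ are affine. If for every $\tau>0$ some admissible trajectory from $x$ has $r(\tau)\in E$, then $x\in\mathcal I_a$.*

*proof.* Fix $\lambda$. Drive each velocity coordinate at full authority in the direction that decreases $h_\lambda$, and hold it once it reaches its bound. This minimizes $h_\lambda(r(\tau))$ for all $\tau$ simultaneously. Each minimum is nonpositive by hypothesis. ■

**Proposition 1.** *Let $n\ge3$, with box inputs and $\mathcal V=\mathbb R^n$. There are affine constraints and a state of $\mathcal I_1$ from which remaining in $\mathcal I_1$ for any positive time requires authority at least $(2^{n-2}-1)/3$.*

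*proof.* Put $k=n-2$, $Q=6\cdot2^k$, $t_j=Q^j$, $M=2^kt_k$ and $\epsilon_j=t_j/M$. In coordinates $(\xi,y_1,\dots,y_k,z)$, let
$$h_j=\epsilon_j\xi-(1-\epsilon_j)y_j-\tfrac12t_j^2\quad(j\in[k]),\qquad h_{k+1}=\sum_j2^{k-j}y_j-2z.$$
Start at the origin with velocity $(M,0,\dots,0)$.

Given $\tau$, let $i$ be the largest index with $t_i\le3\tau$, or $i=0$ if there is none. Apply the constant inputs $-1$ to $\xi$ and $1$ to $z$. Apply $u_j=6/Q$, $1$ or $-1$ to $y_j$ according as $j<i$, $j=i$ or $j>i$. In all three cases, at time $\tau$,
$$h_j\le t_j\tau-\tfrac12t_j^2-\tfrac12\tau^2u_j\le0.$$
Also $\sum_j2^{k-j}u_j\le2$, so $h_{k+1}\le0$. By Lemma 1 the state lies in $\mathcal I_1$.

For $j\in[k]$, unit authority gives $\ddot h_j\ge-1$. Every state of $\mathcal I_1$ therefore satisfies $\dot h_j\le\sqrt{-2h_j}$. Along a trajectory with authority $a<2^k$ that remains in $\mathcal I_1$, this yields $\dot h_j\le t_j-t+O(t^2)$. Since $\dot\xi\ge M-at$, we get
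$$y_j(t)\ge(1-a2^{-k})t^2/2-O(t^3).$$
Now $h_{k+1}\le0$ forces $2a\ge(2^k-1)(1-a2^{-k})\ge2^k-1-a$. ■

### B. Evading Maneuver Design

The maneuver is assembled from one-step predictive control problems. For a fixed state $x=(r,v)$ and a look-ahead time $\tau>0$, let
$$\hat u(\tau)=\operatorname*{argmin}_{\|u\|\le a}|u|^2\quad\text{s.t.}\quad r+\tau v+\tfrac12\tau^2u\in E,\quad v+\tfrac12\tau u\in\mathcal V.\tag{3}$$
Only the endpoint and the mean velocity are constrained.

Let $\mathcal O_a$ be the set of states at which (3) is feasible for every $\tau>0$. At such a state the feasible sets are compact and convex and have closed graph in $\tau$, so $\hat u$ is measurable.

**Lemma 2.** $\mathcal I_a\subset\mathcal O_a$.

*proof.* Fix $x\in\mathcal I_a$ and $\tau>0$. The set $U_\tau=\{u\in aB:v+\tau u/2\in\mathcal V\}$ is compact and convex. An admissible trajectory has position $r+\tau v+\tau^2\bar u/2$ at time $\tau$, where $\bar u$ is an average of its input. Its mean velocity is $v+\tau\bar u/2$, so $\bar u\in U_\tau$. Hence
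$$\max_\lambda\min_{u\in U_\tau}h_\lambda(r+\tau v+\tau^2u/2)\le0.$$
The minimax theorem gives one $u\in U_\tau$ that works for all $\lambda$. ■

A *tent* is a nonzero continuous function $\varphi\ge0$ that is piecewise linear with knots $0<s_1<s_2<s_3$ and vanishes outside $[s_1,s_3]$. Its slope jumps $\nu_1,\nu_2,\nu_3$ have signs $+,-,+$. They satisfy
$$\varphi(s)=\sum_i\nu_i(s_i-s)_+,\qquad\sum_i\nu_is_i=0.$$
Define
$$A(\varphi)=\tfrac12\sum_i|\nu_i|s_i^2,\qquad m_k=\int\varphi(s)s^{-k}ds.$$
For a tent of height one, with $L_1=L(s_1,s_2)$ and $L_2=L(s_2,s_3)$,
$$A=\frac12\left[\frac{s_1^2+s_2^2}{s_2-s_1}+\frac{s_2^2+s_3^2}{s_3-s_2}\right],\quad m_1=\frac{s_3}{L_2}-\frac{s_1}{L_1},\quad m_2=\frac1{L_1}-\frac1{L_2}.\tag{4}$$

A tent is *normalized* if $m_1=m_2=1$. Any tent is normalized by passing to $\varphi(s/\mu)/m_1$ with $\mu=m_2/m_1$. This changes $A$ to $Am_2/m_1^2$.

For a normalized tent, our evading maneuver is the open-loop input
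$$u^*(t)=\tfrac12\sum_{i=1}^3\nu_is_i^2\,\hat u(s_it).\tag{5}$$

**Lemma 3.** *Let $x\in\mathcal O_a$, and let $y(t)$ be the position produced by (5). Then $\|u^*\|\le A(\varphi)a$, and for all $t\ge0$,*
$$y(t)\in E,\qquad\dot y(t)\in\mathcal V+\delta atB,$$
*where $\eta=\nu_1s_1\ln(s_2/s_1)$ and $\delta=\eta(L_1+L_2)/2$.*

*proof.* The input bound is immediate. Put $c(\tau)=r+\tau v+\tau^2\hat u(\tau)/2\in E$. Since $m_1=m_2=1$,
$$\int c(st)\frac{\varphi(s)}{s^2}ds=r+tv+\frac12\sum_i\nu_i\int_0^{s_it}(s_it-\tau)\hat u(\tau)\,d\tau.\tag{6}$$
The right side has initial state $x$ and second derivative (5), so it equals $y(t)$. The left side is an average of points of the closed convex set $E$. Thus $y(t)\in E$.

Put $w(\tau)=v+\tau\hat u(\tau)/2\in\mathcal V$. Let $w_-$ and $w_+$ be its averages over $[s_1t,s_2t]$ and $[s_2t,s_3t]$ with respect to $d\tau/\tau$. The condition $m_1=1$ says that $\nu_3s_3\ln(s_3/s_2)=1+\eta$. Differentiating (6) and using $\sum_i\nu_is_i=0$ therefore gives
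$$\dot y(t)=w_++\eta(w_+-w_-).$$
Finally, $w_+\in\mathcal V$, $\|w_--v\|\le atL_1/2$ and $\|w_+-v\|\le atL_2/2$. ■

Define the constant
$$C^*=\inf\{A(\varphi):\varphi\text{ is a normalized tent}\}.$$
The next lemma also supplies a dual certificate, which we will use against all possible maneuvers.

**Lemma 4.** *The infimum is attained, and $2.2<C^*<2.21$. There is a $C^{1,1}$ function $G$ on $(0,\infty)$ such that*
$$|G(s)|\le s^2/2,\qquad s^2G''(s)\ge C^*(2s-1)\quad\text{a.e.}\tag{7}$$

*proof.* For $q>1$, define on $[1,q]$
$$F(s)=\tfrac12(s-1)^2-\alpha(s\ln s-s+1)+\beta(s-1-\ln s),$$
where $\alpha,\beta$ solve $F(q)=F'(q)=0$. This linear system has determinant $(q-1)^2/q-\ln^2q>0$, so $\alpha$ and $\beta$ are continuous in $q$.

The function $F$ has double zeros at $1$ and $q$, and $s^2F''=s^2-\alpha s+\beta$. By Rolle's theorem, this quadratic has two distinct roots in $(1,q)$. Hence $\alpha,\beta>0$, and the quadratic is positive outside $(1,q)$. Also $F>0$ on $(1,q)$, because another zero would give $F''$ a third root.

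Extend $F$ by zero and put $G_0=s^2/2-F$. Then
$$G_0''\ge\alpha/s-\beta/s^2,\quad\text{with equality on }(1,q).$$

Suppose that $F(s)\le s^2$ for all $s$. With $\mu_0=\alpha/(2\beta)$, the function $G(s)=\mu_0^2G_0(s/\mu_0)$ satisfies (7) with $C_q=\alpha^2/(4\beta)$ in place of $C^*$. For each normalized tent,
$$A(\varphi)\ge\sum_i\nu_iG(s_i)=\int G''\varphi\ge C_q(2m_1-m_2)=C_q.$$
Thus $C^*\ge C_q$.

Suppose in addition that $F(b)=b^2$ for some $b\in(1,q)$. A tent with knots $(1,b,q)$ then has
$$A=\sum_i\nu_iG_0(s_i)=\alpha m_1-\beta m_2.$$
After normalization, its value is $\alpha\mu-\beta\mu^2\le C_q$. So $C^*=C_q$, and the infimum is attained.

It remains to find $q$ with $\max_sF(s)/s^2=1$. Direct evaluation gives these rounded values.

| $q$ | $\alpha$ | $\beta$ | $C_q$ | $F(2.5)-2.5^2$ |
|---|---|---|---|---|
| 23.35 | 16.5736 | 31.2029 | 2.2008 | −0.017 |
| 23.5 | 16.6608 | 31.4358 | 2.2075 | 0.050 |

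For $q=23.35$, the function $F(s)-s^2$ equals $-1$ at $s=1$. On $[1,q]$ it is convex up to $s\approx1.71$ and concave afterwards. Its slope is about $0.036$ at $2.5$ and $-0.234$ at $2.6$. Its maximum is therefore below $-0.016+0.004<0$, which also proves $C^*>2.2$.

For $q=23.5$ its maximum is positive. Continuity gives the required $q$ between the two values. Finally, by (4), the knots $(2,5,50)$ give $Am_2/m_1^2\approx2.2047<2.21$. ■

Numerically, $q\approx23.39$ and $C^*\approx2.2024$. Normalizing the tent $(2,5,50)$ gives the nearly optimal maneuver
$$u^*(t)\approx0.045\,\hat u(0.261t)-0.298\,\hat u(0.653t)+1.862\,\hat u(6.53t).$$

### C. Maximal Invariant Set

**Theorem 1.** *For system (2) under Assumption 1,*
$$\mathcal K_a(E)\subset\mathcal I_a\subset\mathcal O_a\subset\mathcal K_{\Lambda a}(E),$$
*where $\Lambda=C^*$ if $\mathcal V=\mathbb R^n$, and $\Lambda=3+2\ln\kappa$ otherwise.*

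*proof.* Only the last inclusion remains. For $\mathcal V=\mathbb R^n$, it follows from Lemmas 3 and 4.

Otherwise, take $y$ from Lemma 3 and put $b=\delta a/\rho_-$. Convexity gives $\dot y(t)\in(1+bt)\mathcal V$. Solve $\dot\theta=1/(1+b\theta)$ with $\theta(0)=0$, and set $r(t)=y(\theta(t))$. This trajectory starts at $x$, stays in $E$, and has velocity in $\mathcal V$. Its acceleration satisfies
$$\|\ddot r\|=\dot\theta^2\,\|\ddot y(\theta)-b\dot r\|\le(A+\kappa\delta)a.$$

Choose the tent of height one with knots $(\epsilon,1,7)$, where $\epsilon=\kappa^{-3/2}/10$. Let $\ell=\ln(1/\epsilon)$. Since $\epsilon\ell/(1-\epsilon)\le0.256$, formula (4) gives
$$m_1\ge2,\qquad m_2\le\ell,\qquad A\le4.73,\qquad(L_1+L_2)/2\le1.74.$$
After normalization, we have $A\le1.183\ell$, $\eta\le\epsilon\ell/1.8$ and $\delta\le0.484\epsilon\ell^2$. Moreover,
$$\kappa\epsilon\ell=\kappa^{-1/2}(\ln10+1.5\ln\kappa)/10\le0.24\qquad(\kappa\ge1).$$
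Hence $A+\kappa\delta\le1.3\ell\le3+2\ln\kappa$. ■

The extra authority can be exchanged for a lower speed, which also covers nonlinear dynamics.

**Corollary 1.** *Consider (1) with $f_r=v$ under Assumption 1. Suppose that*
$$a_-B\subset f_v(x)+g(x)\mathcal U\subset a_+B\quad\text{whenever }v\in\mathcal V,$$
*with $a_->0$. If $(r,v)\in\mathcal K(\{h_\lambda\le0\})$ for every $\lambda$, then $(r,\sigma v)\in\mathcal K(E)$ for $\sigma=\sqrt{a_-/(\Lambda a_+)}$.*

*proof.* The state lies in $\mathcal I_{a_+}$, so Theorem 1 gives a safe curve $y$ with $\|\ddot y\|\le\Lambda a_+$. The curve $y(\sigma t)$ has velocity in $\mathcal V$ and acceleration in $a_-B$. System (1) can therefore follow it. ■

For a double integrator without RD1 constraints, $\sigma>2/3$.

**Remark 1.** The weighted constraints can be replaced by subfamilies. Suppose that every $n$ or fewer of the constraints can be satisfied jointly from $x$ with authority $a$. All the sets $\{h_i\le0\}$ contain $r$, and any $n$ of them have a common point in $r+\tau v+\tau^2U_\tau/2$. Helly's theorem gives $x\in\mathcal O_a$, so Theorem 1 applies.

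### D. Optimality

**Theorem 2.** *Consider (2) with box inputs and affine constraints.*

1. *If $\mathcal I_1\subset\mathcal K_\Lambda(E)$ for all such problems with $\mathcal V=\mathbb R^n$, in all dimensions, then $\Lambda\ge C^*$.*
2. *If the inclusion holds for all such problems with centered velocity boxes of aspect ratio at most $\kappa$, in all dimensions, then $\Lambda\ge\max\{C^*,(\ln\kappa)/400\}$.*

*proof.* Both examples use a fast coordinate $\xi$ as a clock.

*The bound $C^*$.* Fix $\zeta>1$, an integer $N\ge1$ and $M>0$. Let $t_i=\zeta^i$ for $0\le i\le N+1$. For a sequence $z$ and $j\in[N]$, put
$$D_jz=\frac{z_{j+1}-z_j}{t_{j+1}-t_j}-\frac{z_j-z_{j-1}}{t_j-t_{j-1}}.$$
Let $\chi_j$ be the tent of height one with knots $(t_{j-1},t_j,t_{j+1})$. If $z_i=f(t_i)$ for a $C^{1,1}$ function $f$, then $D_jz=\int\chi_jf''$. The numbers
$$P_k=t_j^{k-1}\int\chi_j(s)s^{-k}ds,\qquad k=0,1,2,$$
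do not depend on $j$, and $P_k/P_0\to1$ as $\zeta\to1$.

In coordinates $(\xi,y_0,\dots,y_{N+1})$, impose
$$h_j=C^*\left(\frac{2P_2\,\xi}{Mt_j}-P_1\right)-D_j\big((y_i/t_i)_i\big)\le0,\qquad j\in[N].$$
Start at the origin with velocity $v=(M,0,\dots,0)$. Take either $\mathcal V=\mathbb R^n$ or $\mathcal V=2MB$.

We first show that this state lies in $\mathcal I_1$. For $\tau>2M$, the constant input $-2v/\tau$ returns to the origin, which lies in $E$. For $\tau\le2M$, the first inequality in (7) shows that an admissible constant input reaches
$$\xi=M\tau,\qquad y_i=t_i^2G(\tau/t_i).$$
Here $y_i/t_i=f(t_i)$ with $f(s)=sG(\tau/s)$. The second inequality in (7) gives
$$f''(s)=\tau^2s^{-3}G''(\tau/s)\ge C^*(2\tau s^{-2}-s^{-1}).$$
So every $h_j$ is nonpositive at this point, and Lemma 1 applies.

Now take a safe trajectory with authority $\Lambda$, and put $Z_{i,l}=y_i(t_l)/t_i$. The input bound on $y_j$ and the $j$th constraint at time $t_j$ give, respectively,
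$$D_jZ_{j,\cdot}\le\Lambda P_0,\qquad D_jZ_{\cdot,j}\ge C^*\left(2P_2\Big(1-\frac{\Lambda t_N}{2M}\Big)-P_1\right).$$
The difference of the left sides telescopes:
$$D_jZ_{j,\cdot}-D_jZ_{\cdot,j}=W_j-W_{j-1},\qquad W_j=\frac{Z_{j,j+1}-Z_{j+1,j}}{t_{j+1}-t_j}.$$
Since $|y_i(t)|\le\Lambda t^2/2$, we have $|W_j|\le\Lambda\zeta^2/(\zeta-1)$. Averaging over $j\in[N]$ yields
$$\Lambda P_0\ge C^*\left(2P_2\Big(1-\frac{\Lambda t_N}{2M}\Big)-P_1\right)-\frac{2\Lambda\zeta^2}{N(\zeta-1)}.$$
Let $M\to\infty$ and then $N\to\infty$. Dividing by $P_0$ and letting $\zeta\to1$ gives $\Lambda\ge C^*$ in both parts.

*The logarithmic bound.* Put $k=\lfloor\log_4\kappa\rfloor$, $t_j=2^j$ and $M=\kappa t_k$. Use coordinates $(\xi,r_0,\dots,r_k)$ with $|\dot\xi|\le M$ and $|\dot r_j|\le t_k$. Write $\theta=\xi/M$ and $y_j=r_j+t_k\theta$, and impose the two constraints
$$2\sum_{j\le k}y_j/t_j\ge\theta-1,\qquad\sum_{j<k}y_j/t_j^2\le2.\tag{8}$$
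Start at the origin with velocity $(M,-t_k,\dots,-t_k)$. The following admissible inputs achieve (8) at time $\tau$.

- For $\tau<1$, apply no input.
- For $t_j\le\tau<t_{j+1}$ with $j<k$, apply unit input to $r_j$.
- For $\tau\ge t_k$, apply unit input to $r_k$ until time $t_k$, and then none.

By Lemma 1, the state lies in $\mathcal I_1$.

Take a safe trajectory with authority $\Lambda$, which is at least $1$ by the first bound. Put $T=t_k/(8\Lambda)$. The velocity bound makes each $Y_j=r_j+t_kt$ nondecreasing, and $0\le Y_j\le\Lambda t^2/2$. For $t\le T$,
$$0\le Y_j-y_j=t_k(t-\theta)\le\Lambda T^2/(2\kappa)\le1/128.$$
Hence (8) gives $\sum_{j<k}Y_j(T)/t_j^2\le3$. It also gives $\sum_jY_j(t)/t_j\ge t/4$ for $4\le t\le T$.

The indices with $t_j\ge8\Lambda t$ include $k$, and they contribute at most $t/8$ to the last sum. By monotonicity,
$$\sum_{j<k:\ t_j<8\Lambda t}Y_j(T)/t_j\ge t/8.$$
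Integrating against $dt/t^2$ over $[4,T]$ gives
$$\tfrac18\ln(T/4)\le8\Lambda\sum_{j<k}Y_j(T)/t_j^2\le24\Lambda,$$
and this is trivially true if $T<4$. Thus $k\ln2\le192\Lambda+\ln(32\Lambda)\le196\Lambda$, so $\ln\kappa<(k+1)\ln4\le400\Lambda$. ■

Theorem 1 does not extend to relative degree three.

**Proposition 2.** *For the triple integrator in $\mathbb R^3$ with box inputs and two convex position constraints, no finite factor turns feasibility of every weighted constraint into joint feasibility.*

*proof.* Given $\Lambda$, choose a smooth $f$ with compact support in $(0,\infty)$, $|f(t)|\le t^3/6$ and $\sup|f'''|>\Lambda$. Put $Q=\sup|f''|$. The functions
$$h_\pm=\pm\big(r_3-f(r_1/M)\big)+\tfrac Q2\big((r_1/M)^2-r_2/M\big)$$
are convex. Start with $r=0$, $\dot r=(M,0,0)$ and $\ddot r=(0,2M,0)$. Each weighted constraint is satisfied by one of the curves $(Mt,Mt^2,\pm t^3/6)$, which have unit authority.

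Suppose that safe trajectories with authority $\Lambda$ exist for all $M$. As $M\to\infty$, we have $r_1/M\to t$ and $r_2/M\to t^2$ locally uniformly. The constraints then force $r_3\to f$ locally uniformly. This implies $|f'''|\le\Lambda$, a contradiction. ■

### E. Nonconvex Constraints

Positive reach allows arbitrarily narrow corridors and arbitrarily sharp convex corners of the workspace. Averages of safe positions need not be safe, so we replace averaging by corner cutting.

**Lemma 5.** *Let $E$ have reach at least $1$. Let $z:[-\sigma,\sigma]\to E$ be a geodesic of speed at most $\omega$ on each half of the interval, where $0<\omega\sigma\le1$. Suppose that its velocity jumps by at most $J$ at $0$. Then some $C^{1,1}$ curve in $E$ has the same endpoint positions and velocities, speed at most $\omega$, and acceleration at most $\omega^2+J\omega/(2\sin\omega\sigma)$.*

*proof.* Replace $z$ on $[-s,s]$, where $s=\sigma/2$, by a geodesic $\gamma$. Its speed is at most $\omega$. Put $D=z-\gamma$. By R1 and R3,
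$$\langle\ddot D,D\rangle\ge-\omega^2|D|^2\quad\text{a.e.}$$
Differentiate $\sqrt{|D|^2+\epsilon^2}$ twice and let $\epsilon\to0$. This gives $|D|''+\omega^2|D|\ge-J\delta_0$ as measures on $(-s,s)$, where $\delta_0$ is the Dirac mass. Integrating against $\sin\omega(s-t)\ge0$ and using $D(\pm s)=0$ gives
$$|\dot D(-s)|\sin2\omega s\le J\sin\omega s.$$
The same holds at $s$. So the two new velocity jumps are each at most $J/(2\cos\omega s)$.

The new corners lie at the midpoints of the two halves of the interval, so we can repeat the operation on each half. Recall that $\prod_{i\ge1}\cos(2^{-i}\omega\sigma)=\sin(\omega\sigma)/(\omega\sigma)$. After $j$ rounds, the corners are $2^{1-j}\sigma$ apart, and each jump is at most $2^{-j}J\omega\sigma/\sin\omega\sigma$. Between corners the acceleration is at most $\omega^2$.

The velocities thus satisfy the claimed Lipschitz bound up to an additive error $O(2^{-j})$. A subsequence converges uniformly, and the limit curve has the required properties. ■

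**Theorem 3.** *Consider (2) with the Euclidean norm, where $\mathcal V$ is $\mathbb R^n$ or a centered ball. Let $E$ have reach at least $R$, and let $x=(r,v)\in E\times\mathcal V$ satisfy $|v|^2\le aR$. Suppose that $x\in\mathcal K_a(\mathbb R^n\setminus O)$ for every open ball $O$ of radius $R$ disjoint from $E$. Then $x\in\mathcal K_{13a}(E)$.*

*proof.* The case $v=0$ is trivial. Otherwise, translate and rescale so that $r=0$, $|v|=a=1$ and $R\ge1$.

For $\tau\le1/4$, let $c(\tau)$ be the point of $E$ nearest to $\tau v$, at distance $d$. If $d>0$, then R1 places the open ball of radius $d$ about $\tau v$ inside one of the balls $O$. Every trajectory is within $\tau^2/2$ of $\tau v$ at time $\tau$. The hypothesis therefore gives $d\le\tau^2/2$.

Let $\tau_k=2^{-k-2}$ for $k\ge0$. On $[\tau_{k+1},\tau_k]$, join $c(\tau_{k+1})$ to $c(\tau_k)$ by a geodesic. Its mean velocity is within $2.5\tau_{k+1}$ of $v$. By R2 its speed is below $\sqrt2$, so its acceleration is at most $2$. Its velocity is thus within $3.5\tau_{k+1}$ of $v$ throughout.

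For $k\ge1$, the velocity jump at $\tau_k$ is consequently at most $5.25\tau_k$. Apply Lemma 5 with $\omega=\sqrt2$ on each of the adjacent intervals $[2\tau_k/3,4\tau_k/3]$. We obtain a $C^{1,1}$ curve $y:[0,1/4]\to E$ with initial state $x$, $|\dot y|\le\sqrt2$ and $|\ddot y|\le10$.

The curve $z(t)=y(t-t^2)$ stops at $t=1/2$, and we keep it at rest afterwards. Its acceleration is at most $10+2\sqrt2<13$.

To respect the speed limit, use $z(\theta(t))$, where $\theta(0)=0$ and $\dot\theta=1/\max(1,|\dot z(\theta)|)$. Its velocity is the projection of $\dot z(\theta)$ onto the unit ball, which lies in $\mathcal V$. Both this projection and $\theta$ are $1$-Lipschitz, so the acceleration bound is preserved. ■

When the obstacles do not touch, we can treat the nonlinear system (1) with an arbitrary set $\mathcal V$.

**Assumption 2.** Whenever $v\in\mathcal V$, the input $-g^{-1}f_v$ that holds $v$ constant lies in $\mathcal U$. The resulting solutions exist for all $t\ge0$.

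We call a $C^1$ constraint function $h_i$ *followable* if every state with $v\in\mathcal V$ and $h_i=\dot h_i=0$ starts an admissible trajectory along which $h_i\equiv0$.

**Theorem 4.** *Consider (1) under Assumption 2. If the obstacles $\{h_i\ge0\}$ are pairwise disjoint and each $h_i$ is followable, then*
$$\mathcal K(E)=\bigcap_{i=1}^N\mathcal K(\{h_i\le0\}).$$

*proof.* The left side is contained in the right. Suppose that $x$ belongs to the right side only. The sets $\Gamma_i=\{h_i=0,\ \dot h_i\ge0\}$ are closed and disjoint, and a trajectory from $x$ must meet their union before it leaves $E$.

Every admissible trajectory from $x$ therefore meets this union at a first time $T$, in a unique $\Gamma_j$. Call $j$ its *label*. At that time $\dot h_j>0$, since otherwise following $\{h_j=0\}$ would keep the position in $E$ forever. So a trajectory with label $j$ violates the $j$th constraint.

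The label is locally constant under uniform convergence on compact time intervals. Indeed, for small $\epsilon>0$, the trajectory has $h_j>0$ at $T+\epsilon$ and avoids every other $\Gamma_i$ on $[0,T+\epsilon]$. Nearby trajectories share both properties, so they have label $j$.

Given an admissible trajectory, let $x^s$ follow it until time $s$ and then hold $v$ constant. This family is admissible and continuous in $s$, so its label is constant. For large $s$, the label is that of the given trajectory. But $x^0$ does not depend on the given trajectory.

Hence all admissible trajectories from $x$ have the same label $j$, which contradicts $x\in\mathcal K(\{h_j\le0\})$. ■

**Remark 2.** In contrast with [4], only the physical obstacles need to be disjoint. The boundaries of their invariant sets may cross, and the gaps between obstacles may be arbitrarily narrow.

## V. Application to Fixed-Wing UAVs

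### A. Dynamical Model and Constraints

We use the aircraft model of [1], with position $P$, speed $V$, flight path angle $\gamma$, heading $\psi$ and gravity $g_0$:
$$\dot P=V(\cos\gamma\cos\psi,\ \cos\gamma\sin\psi,\ \sin\gamma),$$
$$\dot V=u_V,\qquad\dot\gamma=\frac{u_\gamma-g_0\cos\gamma}{V},\qquad\dot\psi=\frac{u_\psi}{V\cos\gamma}.$$
The RD1 constraints are $0<V_{\min}\le V\le V_{\max}$ and $|\gamma|\le\gamma_{\max}<\pi/2$. The input set is a box with $|u_\psi|\le\bar u_\psi$. We assume that its interior contains $(0,g_0\cos\gamma,0)$ for all allowed $\gamma$, so Assumption 2 holds.

### B. Multiple No-Fly Zones

Let $Z_1,\dots,Z_N$ be compact convex planar sets at mutual distances greater than $2R$. The ground track must keep a distance of at least $R$ from each. Obstacles with bounded boundary curvature were studied for path planning in [17].

**Corollary 2.** *Put $\rho=V_{\max}^2/\bar u_\psi$. If $R\ge\rho$, the viability kernel for all zones is the intersection of the kernels for the single zones. For level flight at constant speed and $R<\rho$, the least factor on $\bar u_\psi$ that makes every state of this intersection viable, for every arrangement, is $\rho/R$.*

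*proof.* Take $h_i=R^2-\operatorname{dist}((P_x,P_y),Z_i)^2$. Its zero set in the plane is a closed $C^{1,1}$ curve with curvature at most $1/R$. With $V$ and $\gamma$ held constant, the ground track has curvature $u_\psi/(V\cos\gamma)^2$. So $h_i$ is followable when $R\ge\rho$, and Theorem 4 applies. When $R<\rho$, it applies after multiplying $\bar u_\psi$ by $\rho/R$.

For the lower bound, take $Z_{1,2}=[-\rho,0]\times\{\pm(R+\epsilon)\}$ and $Z_3=\{(\sqrt3R,0)\}$. Start at $(-\rho,0)$, heading along the positive first axis. Straight flight avoids the first two zones, and circling avoids the third.

Suppose that some turning radius $\rho'>R$ allows safe flight for every $\epsilon>0$. By the Arzelà–Ascoli theorem, it also does for $\epsilon=0$. That path must follow the axis to the origin. It then reaches the abscissa $\sqrt3R/2$ with ordinate of magnitude at most
$$\rho'-\sqrt{\rho'^2-3R^2/4}<R/2.$$
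This point is closer than $R$ to $Z_3$, a contradiction. ■

### C. Formation Flight

Consider any number of identical aircraft in a frame moving at constant velocity $w_0$. Restrict each velocity to a fixed compact convex part of the flight envelope that has $w_0$ in its interior.

Each aircraft has acceleration $u_Ve_1+(u_\gamma-g_0\cos\gamma)e_2+u_\psi e_3$ in an orthonormal frame $(e_1,e_2,e_3)$. Its acceleration set therefore lies between two fixed centered balls. Corollary 1 applies with $\|\cdot\|$ equal to the largest Euclidean norm over the aircraft.

This covers any convex constraints on the positions in the moving frame, including communication ranges and separating planes. The numbers $a_-$, $a_+$ and $\kappa$ are those of one aircraft. The factor $\sigma$ on the relative velocities is thus independent of the size of the fleet.

## VI. Conclusion

For a double integrator with convex position constraints, the worst-case gap between satisfying each weighted constraint and satisfying all constraints is exactly a factor $C^*\approx2.2024$ in authority. Convex velocity bounds about the origin change the gap to order $1+\ln\kappa$. We also obtained a bounded price for thick nonconvex obstacles under Euclidean bounds, and exact composition for disjoint followable obstacles.

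The maneuver (5) is an open-loop backup plan, and we do not claim a smooth feedback version. The best constants for the Euclidean norm and for a fixed dimension remain open. Our results also do not cover overlapping static obstacles for vehicles that cannot stop.
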